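\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{observation}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\view}{\mathrm{view}}
\newcommand{\hel}{d_{\mathrm{H}}}

\title{The Price of Robustness for Distribution-Free Parity Learning\\ in the Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nissim and Yan showed that distribution-free learning of $d$-bit parities in the robust shuffle model takes between $\Omega(2^{d/2})$ and $O(d2^{d/2})$ examples. We strengthen the lower bound to $\Omega(2^{d/2}\min\{1/\gamma,\sqrt{d/\gamma}\})$ for protocols that stay private when a $\gamma$ fraction of the users is honest, where $d2^{-d}\le\gamma\le 1/2$. We match this bound up to a constant for $\gamma\le 1/d$, and up to $O(\sqrt{\log d})$ for larger $\gamma$. In the pan-private model, from which the earlier lower bound was derived, we show that the sample complexity is $\Theta(2^{d/2})$. This follows from a private analogue of Spencer's theorem: any $N$ counting queries on a domain of size $N$ can be answered under pure $\eps$-differential privacy with maximum error $O(\sqrt N/\eps)$.
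\end{abstract}

\section{Introduction}

In the shuffle model of differential privacy~\cite{Bittau,CSUZZ,EFMRTT}, users send randomized messages through a channel that hides who sent what, and an untrusted analyzer sees the resulting multiset. Each user is protected by noise that other users contribute. It is therefore natural to ask that a protocol be \emph{robust}, meaning that it stays private when only a $\gamma$ fraction of the users takes part~\cite{BCJM}. The parameter $\gamma$ spans the range between two classical models. At $\gamma=1/n$ we get the local model, where learning $d$-bit parities takes exponentially many examples~\cite{KLNRS}. At $\gamma=1$ a shuffler can simulate a trusted curator~\cite{BEGI}, who needs only $O(d)$ examples~\cite{KLNRS}.

Lower bounds for robust protocols have been obtained from pan-privacy~\cite{DNPRY}, where a curator reads a stream and must keep its memory private against one intrusion. Balcer, Cheu, Joseph, and Mao~\cite{BCJM} turned robust protocols into pan-private algorithms by padding the input with artificial users. Cheu and Ullman~\cite{CU} proved in this way that agnostic parity learning needs $\Omega(2^{d/2})$ examples in both models. Nissim and Yan~\cite{NY} extended the bound to realizable distribution-free learning, and sketched a protocol with $O(d2^{d/2})$ examples. These lower bounds are proved for $\gamma=1/3$ and do not grow as $\gamma$ decreases. The best upper bound we know of is the folklore one, which adds Laplace noise to the histogram of the examples and needs $O(2^{d/2}\sqrt{d/\gamma})$ of them.

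\paragraph{Our results.} We determine how far the bound of~\cite{NY} can be improved, up to a factor of $O(\sqrt{\log d})$. Let $\alpha$ be the error of the learner, let $\eps,\delta$ be its privacy parameters, and put
$$g(d,\gamma)=\min\left\{\frac1\gamma,\ \sqrt{\frac d\gamma}\right\}.$$

\noindent{\bf Theorem~\ref{thm:lower}} (informal). {\em Every $\gamma$-robust distribution-free parity learner in the one-round shuffle model needs $\Omega\big(g(d,\gamma)\,2^{d/2}/(\alpha\eps)\big)$ examples.}

\medskip

Since the noise of $1/\gamma$ groups of users adds up in variance, one might expect robustness to cost a factor of $1/\sqrt\gamma$. The cost is in fact linear in $1/\gamma$ until $\gamma=1/d$. The proof splits the padding into many independent parts and assigns them to the real users adaptively, so as to obtain a bound on likelihood ratios.

\medskip

\noindent{\bf Theorem~\ref{thm:upper}} (informal). {\em There is such a learner with $O\big(\sqrt{\log(2+\gamma d)}\,g(d,\gamma)\,2^{d/2}/(\alpha\eps)\big)$ examples, even when $\delta$ is doubly exponentially small in $d$.}

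\medskip

The two bounds agree up to a constant for $\gamma\le 1/d$. At $\gamma=1/3$ they reduce the gap from $d$ (or the folklore $\sqrt d$) to $\sqrt{\log d}$. We do not know whether this last factor is needed in the shuffle model. For pan-privacy we remove it.

\medskip

\noindent{\bf Theorems~\ref{thm:queries} and~\ref{thm:pan}} (informal). {\em Any $k$ counting queries on a domain of size $N$ can be answered under pure differential privacy with maximum error $O(\sqrt{k\log(2N/k)}/\eps)$ if $k\le N$, and $O(\sqrt{N\log(2k/N)}/\eps)$ if $k\ge N$. Consequently, the sample complexity of pan-private distribution-free parity learning is $\Theta(2^{d/2}/(\alpha\eps))$.}

\medskip

In particular, the pan-private bound on which~\cite{NY} rests cannot be improved by more than a constant.

\paragraph{Other related work.}
Chen, Ghazi, Kumar, and Manurangsi~\cite{CGKM} prove lower bounds for parity learning that need no robustness but weaken as the number of messages grows. Our bounds place no limit on communication.

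For $k\le N/2$, Hardt and Talwar~\cite{HT} show that random queries require error $\Omega(\min\{k,\sqrt{k\log(N/k)}\}/\eps)$ under pure privacy. Theorem~\ref{thm:queries} is thus optimal for $\log N\le k\le N/2$. Their upper bounds, and those of Nikolov~\cite{Nikolov}, concern average error, and Fitzsimons~\cite{Fitz} treats maximum error on small datasets. For $k=N$ and datasets of unrestricted size, the best earlier bound on maximum error that we know of is $O(\sqrt{N\log N}/\eps)$.

Following Steinke and Ullman~\cite{SU}, the works~\cite{DK,GKM} avoid a union bound over the queries under approximate privacy, with error $O(\sqrt{k\log(1/\delta)}/\eps)$. For parities and $\delta\le 1/n$ this again costs a factor of $\sqrt d$. For $k\ge N$ our error equals Spencer's discrepancy bound~\cite{Spencer}, although a discrepancy bound does not in general give a mechanism with the same error~\cite{BDL}.

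Our protocols use several known devices: infinitely divisible noise for distributed summation~\cite{BBGN}, one-sided noise for distributed selection~\cite{DKNOP}, noise with polynomial tails~\cite{NRS}, and the second-order analysis of product noise in~\cite{DK}.

\section{Preliminaries}

\subsection{Privacy models}

Two datasets are \emph{neighboring} if they differ in one entry.

\begin{definition}[differential privacy~\cite{DMNS}]
A mechanism $M$ is $(\eps,\delta)$-private if $\Pr[M(z)\in E]\le e^\eps\Pr[M(z')\in E]+\delta$ for all neighboring $z,z'$ and all events $E$. Privacy is \emph{pure} if $\delta=0$.
\end{definition}

\begin{definition}[pan-privacy~\cite{DNPRY}]
An online algorithm computes each state from the previous state, the next input, and fresh randomness. It computes its output from the last state. It is $(\eps,\delta)$-pan-private if, for every $t$, the pair formed by its state after $t$ inputs and its output is $(\eps,\delta)$-private.
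\end{definition}

In a one-round shuffle protocol, each of $n$ users applies a randomizer to her input and obtains a multiset of messages. The randomizers may differ, and they use independent randomness. For $H\subseteq[n]$ let $\view_H$ be the multiset of all messages sent by the users in $H$. The analyzer receives $\view_{[n]}$.

\begin{definition}[robustness~\cite{BCJM}]
A protocol is $(\eps,\delta,\gamma)$-robust if $\view_H$ is $(\eps,\delta)$-private whenever $|H|\ge\gamma n$.
\end{definition}

\subsection{Learning parities}

For $r\subseteq[d]$ and $x\in\{\pm1\}^d$ let $\chi_r(x)=\prod_{i\in r}x_i$. The class $\mathrm{PARITY}_d$ consists of the $2^{d+1}$ concepts $\pm\chi_r$. An \emph{example} is a pair $z=(x,y)\in\{\pm1\}^d\times\{\pm1\}$.

\begin{definition}
An \emph{$\alpha$-learner} receives $n$ independent examples $(x,c(x))$ with $x\sim P$. For every distribution $P$ and every $c\in\mathrm{PARITY}_d$, with probability at least $3/4$ it outputs a hypothesis, not necessarily a parity, that disagrees with $c$ on a set of $P$-measure at most $\alpha$.
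\end{definition}

We write $U$ for the uniform distribution on examples, and $D_r$ for the law of $(x,\chi_r(x))$ with $x$ uniform. Thus $D_r(x,y)=(1+y\chi_r(x))\,U(x,y)\le 2U(x,y)$.

\subsection{Probabilistic tools}

The Hellinger distance is given by $\hel^2(P,Q)=\sum_v(\sqrt{P(v)}-\sqrt{Q(v)})^2$. For distributions that are not discrete, read $P(v)$ and $Q(v)$ as densities. The following properties are standard. The last one holds because $(\sqrt P-\sqrt Q)^2\ge P/12$ wherever $P>2Q$.

\begin{fact}\label{fact:hel}
The distance $\hel$ is a metric, is at least the total variation distance, and does not increase under randomized processing. Its square is subadditive over product distributions. Moreover, $\Pr_{v\sim P}[P(v)>2Q(v)]\le 12\,\hel^2(P,Q)$.
\end{fact}

\begin{fact}[Anderson~\cite{Anderson}, Harg\'e~\cite{Harge}]\label{fact:gauss}
Let $G$ be a centered Gaussian vector and let $F$ be even and log-concave. Then (a) $\E F(G+y)\le\E F(G)$ for every $y$, and (b) $\E[\psi(G)F(G)]\le\E\psi(G)\cdot\E F(G)$ for every convex $\psi$.
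\end{fact}

We use two noise distributions. The \emph{inverse Gaussian} density is $\varphi(y)=(2\pi y^3)^{-1/2}e^{-(y-1)^2/(2y)}$ for $y>0$ and zero elsewhere. It is smooth on $\R$, has mean $1$, and has finite moments of all positive and negative orders. It is infinitely divisible: for every $h$ it is the law of a sum of $h$ i.i.d.\ nonnegative \emph{shares}, each of mean $1/h$.

The \emph{Student} density is $\tau(t)=\frac2\pi(1+t^2)^{-2}$. It is the law of $\sqrt V\,G$, where $G$ is standard normal and $1/V$ is an independent chi-square variable with three degrees of freedom, so that $\E V=1$. It is also infinitely divisible~\cite{Grosswald}, and its $h$ shares are symmetric with variance $1/h$. Since $\sqrt{1+(t+\lambda)^2}\le(1+|\lambda|)\sqrt{1+t^2}$,
\begin{equation}\label{eq:student}
\tau(t+\lambda)\ge(1+|\lambda|)^{-4}\,\tau(t)\qquad\text{for all }t,\lambda.
\end{equation}

\section{A lower bound that grows with robustness}\label{sec:lower}

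Throughout this section we assume
\begin{equation}\label{eq:range}
d\ge 8,\qquad \eps\le1,\qquad \alpha\le 1/20,\qquad \delta\le\eps^22^{-d},
\end{equation}
and $d2^{-d}\le\gamma\le1/2$. We set $\eta=\sqrt7\,\eps\,2^{-d/2}$ and fix an $(\eps,\delta,\gamma)$-robust $\alpha$-learner with $n$ users. The set $r\subseteq[d]$ is uniformly random.

\subsection{From a robust learner to many independent pads}\label{sec:pads}

As in~\cite{NY}, the hard distribution puts most of its mass on an uninformative point. Each user is \emph{active} with probability $5\alpha$, and then draws her example from $D_r$. Otherwise she is \emph{passive} and holds the example $((1,\dots,1),1)$, which is consistent with every $\chi_r$. Under this distribution distinct concepts $\chi_r$ are at distance $5\alpha/2>2\alpha$. We may therefore assume that the analyzer outputs $r$ itself with probability at least $3/4$.

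By Markov's inequality, at most $10\alpha n$ users are active with probability at least $1/2$. Hence we can fix a set of at most $10\alpha n\le n/2$ active users, given which the analyzer outputs $r$ with probability at least $1/2$. This set is not empty. Add fictitious active users who send nothing until the number $m$ of active users is a power of two, and identify the active users with $[m]$. Then $m\le20\alpha n$.

From the passive users form $R=\lfloor 1/(2\gamma)\rfloor$ disjoint \emph{pads} of $\lceil\gamma n\rceil-1$ users each. The view of a pad together with any one real active user is $(\eps,\delta)$-private. Let
$$K=\min\{R,\lfloor d/2\rfloor\},\qquad s=\lfloor R/K\rfloor,$$
and form $K$ disjoint \emph{buffers}, each a union of $s$ pads. We have
\begin{equation}\label{eq:Ks}
K\sqrt s\ge g(d,\gamma)/5\qquad\text{and}\qquad s\le\tfrac32\cdot 2^d/d^2 .
\end{equation}
Indeed, $1/(4\gamma)\le R\le 2^d/(2d)$, and either $K=R$ and $s=1$, or $K\ge d/3$ and $R/(2K)\le s\le R/K$.

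The next proposition is a Hellinger form of the single-step bound of Cheu and Ullman~\cite{CU}.

\begin{proposition}\label{prop:one}
Let $z\mapsto Q_z$ be an $(\eps,\delta)$-private mechanism whose input is one example, and let $Q_D$ be its output law when $z\sim D$. Then $\E_r\,\hel^2(Q_{D_r},Q_U)\le\eta^2$.
\end{proposition}

\begin{proof}
Let $\ell_z=Q_z/Q_U$, and let $\ell'_z$ be its truncation to $[e^{-\eps},e^\eps]$. Average the privacy inequality over one of its two inputs, and apply it to the events $\{\ell_z>e^\eps\}$ and $\{\ell_z<e^{-\eps}\}$. This gives $\E_{Q_U}|\ell_z-\ell'_z|\le2\delta$. Define
$$u_r=\E_{z\sim U}[y\chi_r(x)\ell_z],\qquad u'_r=\E_{z\sim U}[y\chi_r(x)\ell'_z].$$
Then $Q_{D_r}/Q_U=1+u_r$, $|u_r|\le1$, and $\E_{Q_U}|u_r-u'_r|\le2\delta$. The functions $y\chi_r(x)$ are orthonormal and orthogonal to the constants. So $\sum_r(u'_r)^2\le(e^\eps-1)^2\le3\eps^2$ at every output, by Bessel's inequality. Finally,
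$$(\sqrt{1+u_r}-1)^2\le u_r^2\le(u'_r)^2+2|u_r-u'_r|.$$
The expectation of the right side over $r$ and $Q_U$ is at most $3\eps^22^{-d}+4\delta\le\eta^2$.
\end{proof}

For $I\subseteq[m]$ and a set $B$ of passive users, let $P^r_{I,B}$ be the law of $\view_{I\cup B}$ when the users in $I$ draw from $D_r$. Let $P^U_{I,B}$ be its law when they draw from $U$.

\begin{proposition}\label{prop:interval}
For every $I\subseteq[m]$ and every buffer $B$, $\ \E_r\,\hel^2(P^r_{I,B},P^U_{I,B})\le\eta^2|I|\,\lceil|I|/s\rceil$.
\end{proposition}

\begin{proof}
First consider a single pad $\Pi$. Switch the users of $I$ from $D_r$ to $U$ one at a time. When user $i$ is switched, the same independent messages are added to $\view_{\{i\}\cup\Pi}$ on both sides. This step therefore has length at most $\hel(P^r_{\{i\},\Pi},P^U_{\{i\},\Pi})$. The triangle inequality, Cauchy--Schwarz, and Proposition~\ref{prop:one} give $\E_r\,\hel^2(P^r_{I,\Pi},P^U_{I,\Pi})\le\eta^2|I|^2$.

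Now split $I$ into parts $I_1,\dots,I_s$ of size at most $\lceil|I|/s\rceil$, and give each part its own pad of $B$. For fixed $r$ the $s$ views are independent, and their union is $\view_{I\cup B}$. Subadditivity gives the bound $\eta^2\sum_j|I_j|^2\le\eta^2|I|\lceil|I|/s\rceil$.
\end{proof}

\subsection{From independent pads to a packing bound}

Given $r$ and the messages of all users, call a pair $(I,B)$ \emph{bad} if $v=\view_{I\cup B}$ satisfies $P^r_{I,B}(v)>2P^U_{I,B}(v)$. Since $D_r\le2U$, a pair with $|I|=1$ is never bad.

Suppose that $[m]$ can be partitioned into a few intervals, each with its own buffer, so that no pair is bad. Then the view is not much more likely under $D_r$ than under $U$, and it cannot single out one of $2^d$ concepts. A partition fixed in advance may well contain a bad pair. Algorithm~\ref{alg:split} searches for a good one by halving an interval whenever its pair is bad. The algorithm is used only in the analysis.

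\begin{algorithm}[ht]
\DontPrintSemicolon
\LinesNumbered
\caption{Split, a search for a partition with no bad pair\label{alg:split}}
\KwIn{The set $r$ and the messages of each user.}
Put the buffers in a uniformly random order $B_1,\dots,B_K$.\;
Start a queue that holds the single interval $[m]$, and let $T=\lceil K/2\rceil$.\;
\For{$t=1,\dots,T$}{
Remove the first interval $I$ from the queue.\;
\lIf{$(I,B_t)$ is bad}{append the two halves of $I$ to the queue}
\lIf{the queue is empty}{\Return{``done''}}
}
\Return{``overflow''}
\end{algorithm}

\begin{proposition}\label{prop:packing}
$\Pr[\text{Split returns ``done'' and the analyzer outputs }r]\le1/8$.
\end{proposition}

\begin{proof}
Let $p_r$ be the probability that the analyzer outputs $r$ when the active users draw from $U$. Then $\sum_rp_r\le1$. Fix $r$ and the order of the buffers. A run that returns ``done'' is described by the sequence of outcomes of its tests. These sequences are prefix-free and have length at most $T$, so there are at most $2^T$ of them.

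Fix one such sequence. It determines a partition of $[m]$ into $l\le T$ intervals, paired with distinct buffers, and it can occur only if none of these $l$ pairs is bad. The views of the $l$ pairs and the view of all remaining users are independent, and the analyzer sees their union. The remaining users are passive, so their view has the same law under $D_r$ and under $U$. On the event that none of the $l$ pairs is bad, the joint likelihood ratio of the $l+1$ views is at most $2^l$. Hence the probability that the sequence occurs and the analyzer outputs $r$ is at most $2^Tp_r$.

Summing over sequences and averaging over $r$ gives at most $4^T2^{-d}\le2^{K+1-d}\le2^{1-d/2}\le1/8$.
\end{proof}

\begin{proposition}\label{prop:failures}
The number $F$ of bad pairs tested by Split satisfies $\E F\le106\,m\eta/\sqrt s$.
\end{proposition}

\begin{proof}
Only dyadic intervals are tested, each at most once. Each test uses a buffer that is uniform among at least $K/2$ unused ones. So, given $r$ and all messages, an interval $I$ is tested with a particular buffer with probability at most $2/K$. By Fact~\ref{fact:hel} and Proposition~\ref{prop:interval}, the probability that $I$ contributes to $F$ is at most
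$$\frac2K\sum_B\Pr[(I,B)\text{ is bad}]\le24\eta^2|I|\,\lceil|I|/s\rceil .$$
There are $m2^{-j}$ dyadic intervals of length $2^j$.

By~\eqref{eq:Ks}, at most $d$ values of $j$ have $2^j\le s$, and $d\eta\sqrt s\le\sqrt{10.5}$. These lengths contribute at most $24dm\eta^2\le78m\eta/\sqrt s$.

For the other lengths put $\theta=7\eta/\sqrt s$. Since a probability is at most $1$, they contribute at most
$m\sum_j\min\{2^{-j},\theta^22^j\}\le4m\theta=28m\eta/\sqrt s$.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:range} and $d2^{-d}\le\gamma\le1/2$. Every $(\eps,\delta,\gamma)$-robust $\alpha$-learner has
$$n=\Omega\left(\frac{2^{d/2}}{\alpha\eps}\cdot\min\left\{\frac1\gamma,\sqrt{\frac d\gamma}\right\}\right).$$
\end{theorem}

\begin{proof}
The analyzer outputs $r$ with probability at least $1/2$. By Proposition~\ref{prop:packing}, Split returns ``overflow'' with probability at least $1/4$. In that case the final queue has length $1+2F-T\ge1$, so $F\ge K/4$. Hence $\E F\ge K/16$. Proposition~\ref{prop:failures} gives $20\alpha n\ge m\ge K\sqrt s/(1696\,\eta)$, and~\eqref{eq:Ks} completes the proof.
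\end{proof}

\section{Tightness of the lower bounds}

Both of our learners add noise to the vector of mistake counts and output the concept with the smallest noisy count. In the direction in which one example moves this vector, noise spread over many coordinates looks Gaussian. Its tails are what usually costs a factor of $\sqrt{\log(1/\delta)}$. We also add to each cell of the histogram a Student variable of small scale $\omega$. This variable dominates the tails, and in effect replaces $\log(1/\delta)$ by $\log(1/\omega)$.

\subsection{From sums of independent noises to privacy}\label{sec:scores}

Let $A\in[-1,1]^{k\times N}$ have columns $a_z$, indexed by the data domain. The vector of query answers on a dataset $(z_1,\dots,z_n)$ is $\sum_ia_{z_i}$.

\begin{definition}
A random vector $Z\in\R^k$ is \emph{$(\Lambda,\delta_0)$-smooth} if for every column $a$, every $t\in\R$, and every event $E$,
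$$\Pr[Z+ta\in E]\le e^{\Lambda|t|}\big(\Pr[Z\in E]+|t|\delta_0\big).$$
\end{definition}

Replacing one entry of the dataset subtracts one column and adds another. Two applications of the definition give the following.

\begin{observation}\label{obs:dp}
If $Z$ is $(\Lambda,\delta_0)$-smooth, $\Lambda\ge1$, and $\eps\le1$, then releasing $\sum_ia_{z_i}+(2\Lambda/\eps)Z$ is $(\eps,3\delta_0)$-private.
\end{observation}

Our noise vectors have the form $Z=\sum_{j=0}^JM_jY_j$. Here the $M_j$ are matrices and the $Y_j$ are independent vectors with densities $f_j$. For each column $a$ there will be vectors $v_j$ with $M_jv_j=a$ for every $j$.

\begin{proposition}\label{prop:score}
Let $f_0$ be continuously differentiable. Suppose that for each column the \emph{score} $b_0=\partial_{v_0}\ln f_0(Y_0)$ is integrable and can be written as $b'+b''$, with $|\E[b'\mid Z]|\le\Lambda$ almost surely and $\E|b''|\le\delta_0$. Then $Z$ is $(\Lambda,\delta_0)$-smooth.
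\end{proposition}

\begin{proof}
Let $p(t)=\Pr[Z+ta\in E]$. Increasing $t$ by $u$ is the same as replacing $f_0(y)$ by $f_0(y-uv_0)$. Since $\partial_{v_0}f_0$ is integrable, the difference quotients of $f_0$ converge in $L^1$. Thus $p'(t)=-\E[b_0\mathbf 1\{Z+ta\in E\}]$, and $|p'(t)|\le\Lambda p(t)+\delta_0$. Gr\"onwall's inequality gives the claim.
\end{proof}

To bound the conditional score we move a shift from one summand of $Z$ to the next.

\begin{proposition}\label{prop:exchange}
For every $j<J$ and $\lambda\in\R$, almost surely
$$\E\left[\frac{f_j(Y_j+\lambda v_j)}{f_j(Y_j)}\cdot\frac{f_{j+1}(Y_{j+1}-\lambda v_{j+1})}{f_{j+1}(Y_{j+1})}\ \middle|\ Z\right]\le1.$$
\end{proposition}

\begin{proof}
Multiply the product of ratios by $\mathbf 1\{Z\in E\}$ and take the expectation. The result is at most the probability of $Z\in E$ after $Y_j$ and $Y_{j+1}$ are replaced by $Y_j-\lambda v_j$ and $Y_{j+1}+\lambda v_{j+1}$. This replacement does not change $Z$.
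\end{proof}

\subsection{From one-sided noise to a robust shuffle learner}\label{sec:shuffle}

Let $k=N=2^{d+1}$. Let $A$ be the \emph{mistake matrix}, in which $A_{c,z}=1$ if the concept $c$ misclassifies the example $z$, and $A_{c,z}=0$ otherwise. Define
$$Z=\sigma Y+\omega Aw,$$
where $Y$ has $N$ independent coordinates with density $\varphi$, and $w$ is independent of $Y$ and has $N$ independent coordinates with density $\tau$. If $\gamma d\le1$, take $\sigma=0$ and $\omega=1$. Otherwise take
$$L=\ln(e\gamma d),\qquad\sigma=\sqrt{NL},\qquad\omega=(\gamma d)^{-1/2}.$$
The vector $Y$ is nonnegative, so it never makes a wrong concept look better. Only $\omega Aw$ will need a union bound.

\begin{proposition}\label{prop:onesided}
For all sufficiently large $d$ and all $\gamma\in(0,1]$, the vector $Z$ is $(\Lambda,\delta_0)$-smooth with an absolute constant $\Lambda\ge1$ and $\delta_0=\exp(-\Omega(N^{1/7}))$.
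\end{proposition}

\begin{proof}
If $\gamma d\le1$, then $Z=Aw$ is $(4,0)$-smooth by~\eqref{eq:student}. Otherwise fix a column $a=a_z$. In the notation of Section~\ref{sec:scores}, take $Y_0=Y$, $v_0=a/\sigma$, $Y_1=w$, and $v_1=e_z/\omega$, where $e_z$ is a standard basis vector.

Let $\mu=1+\int y^{-3}\varphi(y)\,dy$, and let $\mathcal G$ be the event $\sum_cY_c^{-3}\le\mu N$. The probability that some $Y_c$ is below $N^{-1/7}$ is $\exp(-\Omega(N^{1/7}))$. Hoeffding's inequality for the variables $\min\{Y_c^{-3},N^{3/7}\}$ then gives $\Pr[\overline{\mathcal G}]=\exp(-\Omega(N^{1/7}))$.

Put $b'=b_0\mathbf 1_{\mathcal G}$ and $b''=b_0-b'$. The score $b_0$ is a sum of independent centered terms, so $\E b_0^2=O(\|v_0\|_2^2)=O(1)$. By Cauchy--Schwarz, $\E|b''|=\exp(-\Omega(N^{1/7}))$.

Let $\lambda=\pm L$. Each coordinate of $\lambda v_0$ has magnitude at most $\sqrt{L/N}$. On $\mathcal G$ we have $Y_c\ge(\mu N)^{-1/3}\ge2\sqrt{L/N}$ for every $c$, provided that $d$ is large. Since $(\ln\varphi)''(y)\ge-y^{-3}$, Taylor's theorem gives on $\mathcal G$
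$$\ln\frac{f_0(Y+\lambda v_0)}{f_0(Y)}\ge\lambda b_0-\frac{L}{2N}\sum_c(Y_c/2)^{-3}\ge\lambda b_0-4\mu L.$$
By~\eqref{eq:student}, $f_1(w-\lambda v_1)/f_1(w)\ge(1+L/\omega)^{-4}\ge e^{-6L}$. Proposition~\ref{prop:exchange} now yields
$$\E[e^{\lambda b'}\mid Z]\le1+e^{(4\mu+6)L}\le e^{(4\mu+7)L}.$$
By Jensen's inequality for both signs of $\lambda$, we get $|\E[b'\mid Z]|\le4\mu+7$. Apply Proposition~\ref{prop:score}.
\end{proof}

Let $h=\lceil\gamma n\rceil$ and $\rho=2\Lambda/\eps$. A \emph{share} of $Z$ is obtained by replacing every coordinate of $Y$ and $w$ by one of its $h$ shares. The sum of $h$ independent shares has the law of $Z$. Algorithm~\ref{alg:learn} transmits real numbers as Poisson counts. Its offset $\Delta$ and rate $\nu$ are chosen in the proof below, and we make no attempt to keep the communication small.

\begin{algorithm}[ht]
\DontPrintSemicolon
\LinesNumbered
\caption{LeastFrequent, a robust shuffle parity learner\label{alg:learn}}
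\KwIn{User $i$ holds an example $z_i$.}
\For{each user $i$}{
Draw a share $Z_i$, and set $u_i=a_{z_i}+\rho Z_i+\Delta\cdot(1,\dots,1)$.\;
For each concept $c$, independently send $\mathrm{Poisson}(\nu\max\{u_{i,c},0\})$ copies of the message $c$.\;
}
The analyzer returns a concept that it received the smallest number of times.
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $d$ be sufficiently large, let $\alpha,\eps,\gamma\in(0,1]$, and let $\delta\ge\exp(-2^{d/8})$. There is an $(\eps,\delta,\gamma)$-robust $\alpha$-learner with
$$n=O\left(\frac{2^{d/2}}{\alpha\eps}\cdot\min\left\{\frac1\gamma,\sqrt{\frac d\gamma}\right\}\cdot\sqrt{\log(2+\gamma d)}\right).$$
\end{theorem}

\begin{proof}
We may assume $\delta=\exp(-2^{d/8})$, and then $\delta_0\le\delta/6$. Choose $\Delta$ so that all coordinates of all $\rho Z_i$ are at least $-\Delta$, except with probability $\delta/8$. Then choose $\nu$ so large that, on every dataset, with probability $0.99$ the number of copies of each $c$, divided by $\nu$, is within $1$ of $\sum_i\max\{u_{i,c},0\}$. This is possible by Chebyshev's inequality.

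For privacy it suffices to consider sets $H$ of exactly $h$ users that contain the changed user, since adding further messages is post-processing. A sum of independent Poisson variables is Poisson. Thus $\view_H$ is within total variation distance $\delta/8$ of a post-processing of $\sum_{i\in H}a_{z_i}+\rho Z$. By Observation~\ref{obs:dp} it is $(\eps,3\delta_0+(1+e)\delta/8)$-private, and hence $(\eps,\delta)$-private.

For accuracy write $\sum_{i\le n}Z_i=\sigma Y^*+\omega Aw^*$. The coordinates of $Y^*$ are nonnegative with mean $n/h\le1/\gamma$. Those of $w^*$ are independent and symmetric, with variance at most $1/\gamma$. Let $c^*$ be the target concept. Each of the following holds with probability at least $0.99$:
$$Y^*_{c^*}\le100/\gamma,\qquad\|w^*\|_2^2\le100N/\gamma,\qquad\|Aw^*\|_\infty\le\|w^*\|_2\sqrt{2\ln(200N)}.$$
The first two follow from Markov's inequality, and the third from Hoeffding's inequality applied to the signs of $w^*$.

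The target makes no mistakes. By a Chernoff bound, every concept with error above $\alpha$ makes at least $\alpha n/2$ mistakes, except with probability $Ne^{-\alpha n/8}$. So the learner succeeds with probability at least $3/4$ once $\alpha n$ is a large enough constant multiple of
$$\frac1\eps\left(\frac\sigma\gamma+\omega\sqrt{\frac{Nd}\gamma}\right).$$
This equals $\sqrt{Nd/\gamma}/\eps$ when $\gamma d\le1$, and it is at most $2\sqrt{NL}/(\gamma\eps)$ otherwise.
\end{proof}

\subsection{From confined noise to an optimal pan-private learner}

A single party can use noise that is not infinitely divisible. We confine the Student noise to a cube by a convex penalty. The penalty creates new Gaussian-like tails, which we cover with a second Student noise of smaller scale, and so on. The errors and the privacy costs of the successive levels both form convergent series.

To \emph{tilt} a distribution by a function $W$ is to reweight it by $e^{-W}$ and normalize.

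\begin{proposition}\label{prop:confine}
There is an absolute constant $C$ such that for all $k$ and all $\theta\in(0,1]$ there is an even, convex, continuously differentiable $W_\theta:\R^k\to[0,\infty)$, whose gradient grows at most linearly, with the following properties.
\begin{enumerate}
\item[(i)] $W_\theta(y+\lambda a)\le W_\theta(y)+\lambda\,\partial_aW_\theta(y)+\theta k\lambda^2$ for all $y$, all $\lambda$, and all $a\in[-1,1]^k$.
\item[(ii)] If a centered Gaussian law on $\R^k$ with all variances at most $1$ is tilted by $W_\theta$, then under the tilted law $\|y\|_\infty\le C\sqrt{\ln(e/\theta)}$, except with probability $\theta/16$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\zeta=\theta/C_0$ for a large constant $C_0$. Let $t_0=5\sqrt{\ln(1/\zeta)}$ and $t_{i+1}=t_i+2^{-i}$. Define
$$S_i(y)=\frac1k\sum_{q=1}^k(|y_q|-t_i)_+^4,\qquad W(y)=W_\theta(y)=\zeta k\sum_{i\ge0}2^{-i}\sqrt{S_i(y)}.$$
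Each $\sqrt{S_i}$ is a multiple of the squared $\ell_4$ distance to a cube. It is therefore even, convex, and continuously differentiable, and its gradient grows at most linearly, uniformly in $i$.

For $\xi>0$ and $a\in[-1,1]^k$, Cauchy--Schwarz gives
$$\partial_a^2\sqrt{S_i+\xi}\le\frac{\partial_a^2S_i}{2\sqrt{S_i+\xi}}\le\frac{6\cdot\frac1k\sum_q(|y_q|-t_i)_+^2}{\sqrt{S_i+\xi}}\le6.$$
Apply Taylor's theorem, let $\xi\to0$, and sum over $i$. This proves (i) with $6\zeta\le\theta$ in place of $\theta$.

For (ii), let $\pi$ be the tilted law and let $u_i=\zeta^42^{-12i}$. We show that with high probability $S_i\le u_i$ for every $i$. By Fact~\ref{fact:gauss}(b) and Cauchy--Schwarz, $\E_\pi S_0\le15e^{-t_0^2/4}\le15\zeta^6$. Hence $\pi(S_0>u_0)\le15\zeta^2$.

Fix $i$ and a coordinate $q$. Let $\widetilde W$ be $W$ with the $q$-th term deleted from $S_i$, and let $\tilde\pi$ be the Gaussian law tilted by $\widetilde W$. The function $\widetilde W$ is even and convex, so $\E_{\tilde\pi}y_q^4\le3$ by Fact~\ref{fact:gauss}(b). In particular $\tilde\pi(|y_q|\le t_0)\ge1/2$. On that event $W=\widetilde W$, and therefore
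$$\frac{d\pi}{d\tilde\pi}=\frac{e^{\widetilde W-W}}{\E_{\tilde\pi}e^{\widetilde W-W}}\le2e^{\widetilde W-W}.$$
If $S_i\le u_i$ and $|y_q|>t_{i+1}$, then concavity of the square root gives
$$W-\widetilde W\ge\zeta2^{-i}\,\frac{(|y_q|-t_i)^4}{2\sqrt{S_i}}\ge\frac{\zeta2^{-5i}}{2\sqrt{u_i}}=\frac{2^i}{2\zeta}.$$
Hence $\E_\pi[(|y_q|-t_{i+1})_+^4\mathbf 1\{S_i\le u_i\}]\le6e^{-2^i/(2\zeta)}$. Average over $q$ and use Markov's inequality to get
$$\pi(S_i\le u_i,\ S_{i+1}>u_{i+1})\le6\zeta^{-4}2^{12(i+1)}e^{-2^i/(2\zeta)}=O(\zeta^22^{-i}).$$
So, except with probability $O(\zeta^2)\le\theta/16$, we have $S_i\le u_i$ for all $i$. Since $u_i\to0$ and $t_i\le t_0+2$, this implies $\|y\|_\infty\le t_0+2$.
\end{proof}

\begin{theorem}\label{thm:queries}
Let $A\in[-1,1]^{k\times N}$, let $\kappa=\min\{k,N\}$, and let $D=\sqrt{\kappa\ln(e\max\{k,N\}/\kappa)}$. For every $\eps\in(0,1]$ there is a random vector $Z_\eps$, independent of the data, such that releasing $\sum_ia_{z_i}+Z_\eps$ is $(\eps,0)$-private. For every $\beta\in(0,1)$, with probability at least $1-\beta$,
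$$\|Z_\eps\|_\infty=O\left(\frac{D+\log(1/\beta)}\eps\right).$$
\end{theorem}

\begin{proof}
\emph{Construction.} Let $\ell=\ln(eN/\kappa)$, so that $D^2=\kappa\ell\ln(ek/\kappa)$. Fix $J\ge1$ with $4^J\ge N$, and set
$$\omega_j=4^{-j}\sqrt{\kappa/N},\qquad s_j=2^{2-j}\sqrt{\kappa\ell},\qquad\theta_j=16^{-j}\kappa/k.$$
We define $Z=\sum_{j=0}^JM_jY_j$, together with the vectors $v_j$ for a column $a=a_z$.
\begin{itemize}
\item The \emph{prior} of level $0$ is the standard Gaussian law on $\R^\kappa$. If $k\le N$, take $M_0=\sqrt{k\ell}\,I$ and $v_0=a/\sqrt{k\ell}$. If $k>N$, then $\ell=1$, and we take $M_0=A$ and $v_0=e_z$. In both cases $\|v_0\|_2^2\le1/\ell$, and the rows of $M_0$ have norm at most $s_0$.
\item The prior of level $j\ge1$ has $N$ independent coordinates with density $\tau$. Take $M_j=\omega_jA$ and $v_j=e_z/\omega_j$.
\end{itemize}
For $j<J$, draw $Y_j$ from its prior tilted by $y\mapsto W_{\theta_j}(M_jy/s_j)$. Draw $Y_J$ from its prior.

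\emph{Smoothness.} Let $b_0$ be the score of $Y_0$. For $0<j<J$ let $b_j=-s_j^{-1}(\partial_aW_{\theta_j})(M_jY_j/s_j)$, and let $b_J=0$. These variables are integrable, since they grow at most linearly in $Y_j$. Note that $\theta_jk/s_j^2=4^{-j}/(16\ell)$. Use Proposition~\ref{prop:confine}(i) for the tilts, $\|v_0\|_2^2\le1/\ell$ for the Gaussian prior, and~\eqref{eq:student} for the other priors. For every $j$ and $\lambda$ we obtain
$$\ln\frac{f_j(Y_j+\lambda v_j)}{f_j(Y_j)}\ge\lambda b_j-\frac{4^{-j}\lambda^2}\ell-4\ln\left(1+\frac{|\lambda|}{\omega_j}\right).$$
Apply Proposition~\ref{prop:exchange} with $\lambda=\pm2^j\ell$, and then Jensen's inequality. This gives
$$2^j\ell\,\big|\E[b_j-b_{j+1}\mid Z]\big|\le2\ell+8\ln\left(1+4\cdot8^j\ell\sqrt{N/\kappa}\right)=O(\ell+j).$$
Since $b_J=0$, the sum over $j$ telescopes, and $|\E[b_0\mid Z]|\le\sum_jO((j+1)2^{-j})=O(1)$. By Proposition~\ref{prop:score}, $Z$ is $(\Lambda,0)$-smooth for an absolute constant $\Lambda$.

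\emph{Error.} Let $0<j<J$. Write the coordinates of the prior as $\sqrt{V_z}\,G_z$, and apply the tilt to the joint law of $(V,G)$. The marginal law of $V$ is then reweighted by $\E_G\exp(-W_{\theta_j}(M_jy/s_j))$, where $y_z=\sqrt{V_z}\,G_z$. Increasing $V_z$ amounts to adding an independent vector to a centered Gaussian. By Fact~\ref{fact:gauss}(a), the weight is therefore nonincreasing in each $V_z$. The $V_z$ are independent under the prior, so after tilting we still have $\E V_z\le1$. By Markov's inequality, $\omega_j^2\sum_zV_z\le s_j^2$ except with probability $4^{-j}/16$.

Given such a $V$, the law of $M_jY_j/s_j$ is a centered Gaussian with variances at most $1$, tilted by $W_{\theta_j}$. The same holds for $j=0$ without conditioning. By Proposition~\ref{prop:confine}(ii), except with a further probability of $16^{-j}/16$,
$$\|M_jY_j\|_\infty\le Cs_j\sqrt{\ln(e/\theta_j)}=O\big(2^{-j}\sqrt{j+1}\,D\big).$$
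For the last level, $\E\|M_JY_J\|_\infty\le N\omega_J\le1$, so $\|M_JY_J\|_\infty\le4$ except with probability $1/4$. The exceptional probabilities add up to less than $1/2$. Hence $\Pr[\|Z\|_\infty\le C'D]\ge1/2$ for an absolute constant $C'$.

Finally, let $Z'$ have the law of $Z$ tilted by $y\mapsto(\|y\|_\infty-C'D)_+$. A shift by $ta$ changes this function by at most $|t|$, so $Z'$ is $(\Lambda+1,0)$-smooth. The normalizing constant is at least $1/2$, so $\Pr[\|Z'\|_\infty>C'D+u]\le2e^{-u}$ for all $u\ge0$. Take $Z_\eps=2(\Lambda+1)Z'/\eps$ and apply Observation~\ref{obs:dp}.
\end{proof}

\begin{theorem}\label{thm:pan}
Assume~\eqref{eq:range}. The sample complexity of $(\eps,\delta)$-pan-private $\alpha$-learning of $\mathrm{PARITY}_d$ is $\Theta(2^{d/2}/(\alpha\eps))$. The upper bound holds with $\delta=0$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:queries} to the mistake matrix, for which $D=2^{(d+1)/2}$. We use the standard pan-private counter~\cite{DNPRY}. The state starts at $Z_\eps$, and each example $z$ adds $a_z$ to it. At the end the learner adds an independent copy of $Z_\eps$ and outputs a concept with the smallest coordinate.

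If the changed example arrives before the intrusion, the observed state is $(\eps,0)$-private and the output is a post-processing of it. If it arrives later, the observed state does not depend on it, and the second copy of the noise protects it. With probability $0.9$ the total noise is $O(2^{d/2}/\eps)$ in every coordinate. The Chernoff bound from the proof of Theorem~\ref{thm:upper} shows that $n=O(2^{d/2}/(\alpha\eps))$ suffices.

The lower bound is that of~\cite{CU,NY}. We recall their hybrid argument in order to include the factor $1/\alpha$. As in Section~\ref{sec:pads}, fix $m\le10\alpha n$ active positions for which the learner finds $r$ with probability at least $1/2$. In hybrid $i$, the first $i$ active examples come from $U$ and the others from $D_r$. In hybrids $i-1$ and $i$, the map from the $i$-th active example to the following state is the same $(\eps,\delta)$-private mechanism, and it does not depend on $r$. By Proposition~\ref{prop:one} and Fact~\ref{fact:hel}, the two success probabilities differ by at most $\eta$. Hence $1/2\le2^{-d}+m\eta$, which gives the bound.
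\end{proof}

\end{document}
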